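# Identifiability without Efficiency: The Sample Complexity of Causal Discovery from Short Independent Windows with Carry-over Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Carry-over effects let a cause act long after it has left the observation window. Li et al. (2026) argue that, when these effects obey a linear recurrence of order $h$, windows of length $h+1$ suffice for causal discovery. We determine the statistical price of such a short history. We study the stationary version of their model, with equal-variance Gaussian noise, observed through independent windows of length $w=h+s$. We fix the number $d\ge3$ of variables and a bound $M\ge10$ on conditioning and inverse edge strength. Every edge delivers at least a fixed fraction $\beta\le1/4$ of its peak gain instantaneously.

Up to factors polynomial in $w$, the minimax number of windows needed to recover the graph is $\exp(\Theta(\min\{\sqrt h,\,h/s\}))$. When $\sqrt h\ll s\ll h/\log h$, we obtain the exact exponent: the number is $\beta^{-(4+o(1))h/s}$. Hence every method needs $\exp(\Omega(\sqrt h))$ windows of length $h+1$ in the worst case, and polynomially many windows suffice if and only if $s=\Omega(h/\log h)$. The lower bound uses only three variables, and a polynomial-time algorithm attains the upper bound.

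## 1 Introduction

Temporal data often arrive as many short records, such as a few weeks of activity per customer or a brief trace per machine. Events that precede a record still affect the variables inside it. They act as hidden confounders even when every variable is measured.

Li et al. (2026) address this difficulty for linear systems whose lagged effects satisfy a recurrence of order $h$. Their *Limited-history Causal Identifiability Theorem* states that the causal order remains optimal for a least-squares score after regression on $h$ lags. Their method, LEVER, is built on this statement. They call $h+1$ the theoretical minimum window size, report smaller gains beyond it, and advise balancing window length against sample size.

We ask what the best possible balance is. One might hope for a finite-sample version of their theorem, in which a better score or a better search recovers the graph from polynomially many windows of length $h+1$.

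In this paper, we show that this is impossible for independent windows, and we find how much extra history repairs it. The obstruction comes from filtering. A recurrence of order $h$ can imitate a delay of $h+s$ steps if it gives up a fraction of about $s/(h+s)$ of the frequencies. On the remaining frequencies, the delayed past of an observed variable behaves like a latent confounder. We tune that confounder to erase the direction of an edge, and we make the edge weak on the abandoned band.

Our contributions concern stationary equal-variance Gaussian systems with bounded conditioning and non-negligible instantaneous effects (Section 3.1):

- We construct two three-variable systems with incompatible causal orders and nearly identical window distributions (Theorem 2).
- We analyze a greedy algorithm whose sample size matches this lower bound in the exponent, up to constants and logarithmic terms (Theorem 1).
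- We derive the trade-off between window length and sample size, including its exact leading constant when $\sqrt h\ll s\ll h/\log h$ (Theorem 3).

## 2 Related Work

Static Gaussian DAGs with equal noise variances are identifiable (Peters & Bühlmann, 2014). They can be ordered greedily by conditional variances (Chen et al., 2019), and our algorithm follows this scheme. Gao et al. (2022) establish the optimal dependence of the sample size on the dimension $d$ and the in-degree $q$.

For temporal data, the closest statistical result is due to Veedu et al. (2024). They show that $\Theta(q\log(d/q))$ trajectories are necessary and sufficient for dynamical DAGs with equal noise spectra. Their trajectories must be long relative to the decay of the autocorrelation, and their model class bounds each edge away from zero at every frequency. We impose neither condition. Rathod et al. (2026) bound the window size needed for identification from time-varying variances. Seyedi HasanAbadi et al. (2026) characterize observational equivalence for equal-variance structural autoregressions that may contain cycles. We know of no earlier sample bound that is tight in the excess of the window length over the recurrence order.

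Exponential lower bounds are known for estimating weakly excited linear systems (Tsiamis & Pappas, 2021) and for locating poles (Li, Lu, Mo & Chen, 2025). Those difficulties persist on long trajectories. Ours concerns the direction of one strong edge, and it disappears when the window is doubled.

Several of our tools are classical. Extracting a white-noise level from small covariance eigenvalues goes back to Pisarenko (1973) and underlies unit-norm equation-error identification (Regalia, 1994). Lemma 1 combines Szegő's determinant argument (Grenander & Szegő, 1958) with Harnack's inequality; see Pourahmadi (1988) for related eigenvalue bounds. Our construction uses a filter of Butterworth (1930) type and truncation of a partial-fraction expansion. Analytic functions that are small on an arc (Borwein & Erdélyi, 1997) also produce stretched-exponential bounds in population recovery (Polyanskiy et al., 2017).

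## 3 Theoretical Guarantees

### 3.1 Notation and System Model

The row vector $X[t]\in\mathbb R^d$ is the stationary solution of

$$X[t]=\sum_{\tau\ge0}X[t-\tau]\,g(\tau)+\epsilon(t),\qquad t\in\mathbb Z, \tag{1}$$

where the noise entries are independent standard Gaussians and $\sum_\tau\|g(\tau)\|<\infty$. Li et al. (2026) start this recursion at time zero. The law of their late windows converges to ours.

Write $G(z)=\sum_\tau g(\tau)z^\tau$ and $H=(I-G)^{-1}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on the unit circle $\mathbb T$ with normalized measure, using the operator norm for matrices. A function is *stable* if it is rational, has real coefficients, and has no pole in the closed unit disc.

**Assumption 1** (Common skeleton). *All matrices $g(\tau)$ have the same support, a DAG $\mathcal G$.*

**Assumption 2** (Recurrence of order $h\ge1$). *There are reals $k_1,\dots,k_h$ such that $g(\tau)=\sum_{r=1}^hk_r\,g(\tau-r)$ for all $\tau>h$. Equivalently, $kG$ is a polynomial of degree at most $h$, where $k(z)=1-\sum_rk_rz^r$.*

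**Assumption 3** (Conditioning and edge strength). *We have $\|I-G\|_\infty\le M$ and $\|H\|_\infty\le M$. Every edge $i\to j$ satisfies $\|G_{ij}\|_\infty\ge1/M$ and $|g_{ij}(0)|\ge\beta\|G_{ij}\|_\infty$.*

The first two assumptions come from Li et al. (2026). The third excludes systems that are hard for trivial reasons. In particular, it bounds from below the instantaneous weights, which LEVER estimates and thresholds. We denote the class by $\mathcal M(d,h,\beta,M)$, where $0<\beta<1$ and $M\ge1$, and we put $\kappa=\log(1/\beta)$.

**Objective.** We observe $n$ independent copies of the window $(X[t],\dots,X[t-w+1])$, where $w=h+s$ and $s\ge1$. Its covariance matrix is $\Sigma$. Let $n^\star$ be the least $n\ge1$ for which some estimator returns $\mathcal G$ with probability at least $3/4$ on every system in the class.

### 3.2 Scoring Candidate Parent Sets

For $j\notin A$, let $\Sigma_{j|A}$ be the $w\times w$ conditional covariance of the window of $X_j$ given the windows of the variables in $A$.

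**Definition 1** (Window score). *The score $\lambda(j|A)$ is the $s$-th smallest eigenvalue of $\Sigma_{j|A}$. The empirical score $\hat\lambda(j|A)$ is computed in the same way from the sample second-moment matrix.*

Its resolution is governed by

$$\Lambda=\kappa+\min\Big\{\frac{\kappa h}{s},\ \sqrt{8\kappa h}\Big\},\qquad \gamma=M^{-4}e^{-2\Lambda}.$$

**Lemma 1.** *Let $\psi$ be stable, with $\|\psi\|_\infty\le1$ and $|\psi(0)|\ge\beta$. The $s$-th smallest eigenvalue of the Gram matrix of $\psi,z\psi,\dots,z^{w-1}\psi$ in $L^2(\mathbb T)$ is at least $e^{-2\Lambda}$.*

**Lemma 2.** *Under Assumptions 1–3, let $A$ contain neither $j$ nor a descendant of $j$. If $A$ contains every parent of $j$, then $\lambda(j|A)=1$. Otherwise, $\lambda(j|A)\ge1+\gamma$.*

This gap leads to an algorithm that evaluates $O(d^2)$ scores.

**Ordering.** Starting from $A=\emptyset$, repeatedly append to $A$ a variable $j\notin A$ that minimizes $\hat\lambda(j|A)$.

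**Pruning.** Let $A_j$ be the set of variables placed before $j$. For $i\in A_j$, output $i\to j$ exactly when $\hat\lambda(j|A_j\setminus\{i\})>1+\gamma/2$.

**Theorem 1** (Upper bound). *Let $0<\nu<1$. On every system in $\mathcal M(d,h,\beta,M)$, this algorithm returns $\mathcal G$ with probability at least $1-\nu$ whenever*

$$n\ge900\,M^8\big(dw+\log(2/\nu)\big)\,e^{4\Lambda}.$$

We do not rely on Theorem 6 of Li et al. (2026). Equation 16 in its proof treats the projection onto the lagged regressors as independent of the lagged noise, which those regressors contain.

### 3.3 Nearly Indistinguishable Orders

The next result applies to all estimators, regardless of running time.

**Theorem 2** (Lower bound). *Let $0<\beta\le1/4$ and $0<\eta\le1/10$. Suppose that $\ell\ge\max\{2\kappa,\frac14\log w\}$ satisfies*

$$e^{6\eta}\,\ell\,\big(s+7\ell/\eta^2\big)\le\kappa w. \tag{2}$$

*Then $\mathcal M(3,h,\beta,10)$ contains two systems, with graphs $\{1\to2,\,1\to3,\,2\to3\}$ and $\{1\to2,\,1\to3,\,3\to2\}$, whose window covariances satisfy*

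$$\|\Sigma-\Sigma'\|\le200\,e^{-2\ell}.$$

*An estimator that returns a valid topological order with probability at least $3/4$ on both needs $n\ge c\,e^{4\ell}/w$ independent windows, where $c>0$ is an absolute constant.*

### 3.4 The Cost of Limited History

Together, the two bounds give our main result.

**Theorem 3** (**Limited-history Sample Complexity**). *Fix $d\ge3$, $0<\beta\le1/4$ and $M\ge10$. For independent windows of length $w=h+s$ from $\mathcal M(d,h,\beta,M)$, the following hold.*

*(a) For all $h,s\ge1$, with constants depending only on $d,\beta,M$,*

$$\log(w\,n^\star)=\Theta\big(\min\{\sqrt h,\ h/s\}+\log w\big).$$

*(b) If $h\to\infty$, $s/\sqrt h\to\infty$ and $s=o(h/\log h)$, then*

$$n^\star=\beta^{-(4+o(1))\,h/s}.$$

*(c) For $s=s(h)$ and $h\to\infty$, we have $n^\star\le h^{O(1)}$ if and only if $s=\Omega(h/\log h)$.*

Thus the first $\sqrt h$ extra lags leave the order of the exponent unchanged. Beyond that point, and until the polynomial range is reached, doubling the number of extra lags asymptotically halves the exponent. At $w=2h$, Theorem 1 needs only $O(h)$ windows.

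## 4 The Hard Instance

We build the systems of Theorem 2 in three stages. First, we design a filter that suppresses a band of low frequencies. Next, we delay its output by $w$ steps using fewer than $h$ poles. Finally, we use the delayed signal to make two variables almost exchangeable within a window.

Under the hypotheses of Theorem 2, set

$$\delta=e^{-\ell},\qquad m=\lceil10\ell/\eta\rceil,\qquad J=\lceil s/2+3\ell/\eta^2\rceil,\qquad \mu=2Je^{6\eta}/w .$$

Since $\ell\ge2\kappa>2$, we have $s+60\ell/\eta\le2J\le s+7\ell/\eta^2$. Therefore

$$\delta\le\beta^2\le\tfrac1{16},\qquad w\le\delta^{-4},\qquad \ell\mu\le\kappa,\qquad \mu\le\tfrac12,\qquad 2J\ge s+5m. \tag{3}$$

### 4.1 Suppressing a Frequency Band

We use the Fejér–Riesz theorem in the following form. A strictly positive even trigonometric polynomial of degree $m$ equals $|K|^2$ on $\mathbb T$, for a real polynomial $K$ of degree $m$ with $K(0)>0$ and no zero in the closed unit disc.

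Let $\alpha=2e^{3\eta}\sin(\pi J/w)$, and choose such factors $K$ and $P$ with

$$|K|^2=|1-z|^{2m}+\alpha^{2m},\qquad |P|^2=|1-z|^{2m}+\delta^2|K|^2 .$$

Define $f=(1-z)^m/K$ and $F=P/K$. The functions $f$, $F$ and $1/F$ are stable. On $\mathbb T$,

$$|f|\le1,\qquad |F|^2=|f|^2+\delta^2. \tag{4}$$

Let $z_q=e^{(3\ell+2\pi\mathrm iq)/w}$, for $q$ modulo $w$, be the roots of $1-\delta^3z^w$.

**Lemma 3.** *We have $F(0)\ge\beta$ and $|F(-1)|\ge1$. For $|q|\le J$, we have $K(z_q)\ne0$ and $|f(z_q)|\le\delta^{10}$.*

### 4.2 Delaying beyond the Window

The function $z^w/(1-\delta^3z^w)$ approximates a delay of $w$ steps, and its poles are the points $z_q$. After multiplication by $f$, the $2J+1$ poles in the suppressed band have negligible residues and can be deleted. The surviving poles are the roots of the real polynomial

$$D(z)=\frac{1-\delta^3z^w}{\prod_{|q|\le J}(1-z/z_q)},\qquad \deg D=w-2J-1.$$

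**Lemma 4.** *There is a stable function $a$, bounded at infinity, such that $aKD$ is a polynomial and $\|a-z^wf\|_\infty\le3\delta^3$.*

### 4.3 Concealing the Direction

The edge $2\to3$ will carry the filter $-\phi$, where

$$\phi=F+\delta^2/F.$$

On the suppressed band, $|F|\approx\delta$, so $\phi\approx F+\bar F$ is almost real. A real filter gives the same cross-covariance in either direction. The remaining evidence about the direction then has size $\delta^2$ rather than $\delta$, which produces the constant $4$ in Theorem 3.

Write $K^\sharp(z)=z^mK(1/z)$ and $P^\sharp(z)=z^mP(1/z)$. Define the stable functions

$$U=\frac{P^\sharp}{P},\qquad V=\frac{UK-K^\sharp}{2P}.$$

The ideal loadings of the confounder, and their low-order approximations, are

$$u=z^wf\,(U+V),\quad v=-z^wf\,V,\qquad \tilde u=a\,(U+V),\quad \tilde v=-a\,V.$$

**Lemma 5.** *On $\mathbb T$, the function $\bar uv-\phi$ is real, and*

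$$\big||u|^2-|v|^2-|\phi|^2\big|\le4\delta^2,\qquad |u|\le\sqrt2,\qquad |v|\le1,\qquad |\tilde u-u|,\ |\tilde v-v|\le4\delta^2 .$$

The first system has the three nonzero transfer functions

$$G_{12}=2+\tilde u,\qquad G_{23}=-\phi,\qquad G_{13}=2+\tilde v+\phi\,(2+\tilde u), \tag{5}$$

up to a small perturbation that makes every lag coefficient nonzero. The second system is obtained by exchanging the labels $2$ and $3$.

## 5 Limitations

The sample lower bound concerns independent windows. Overlapping windows from one uninterrupted record can be joined into longer ones, so it does not apply to them. For such data, Theorem 2 gives only a precision requirement: an estimate of $\Sigma$ that is merely known to be accurate to $100e^{-2\ell}$ cannot determine the order.

Our results are worst-case, and we report no experiments. We have not optimized the constants in Equation 2, which require $h$ to be in the thousands. The leading constant for $s=O(\sqrt h)$ remains open, as do the polynomial factors in $w$.

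## 6 Conclusion

We studied causal discovery from independent windows in well-conditioned, equal-variance Gaussian systems with recurrence order $h$. Windows of length $h+1$ recover the graph only at a worst-case cost of $\exp(\Theta(\sqrt h))$ samples. Additional history lowers this cost at an explicit rate, and order $h/\log h$ extra lags are necessary and sufficient to make it polynomial.

## A Appendix

We identify polynomials with their coefficient vectors. For a Hermitian matrix function $S$ on $\mathbb T$, let $T_w(S)$ be the matrix of the form $p\mapsto\int_{\mathbb T}p^*Sp$ on column-vector polynomials of degree less than $w$. It depends only on the Fourier coefficients of $S$ with index in $(-w,w)$, and $\|T_w(S)\|\le\|S\|_\infty$.

The process $X$ is the noise filtered by $H$. For real $p=\sum_{\tau<w}p_\tau z^\tau$, Parseval's identity therefore gives

$$\operatorname{Var}\Big(\sum_{\tau<w}X[t-\tau]\,p_\tau\Big)=\|Hp\|_2^2,\qquad\text{so}\qquad \Sigma=T_w(H^*H)\succeq M^{-2}I. \tag{6}$$

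### A.1 Proofs for the Upper Bound

#### A.1.1 Proof of Lemma 1

*Proof.* Let $T$ be the Gram matrix, with eigenvalues $\lambda_1\le\dots\le\lambda_w\le1$. By Gram–Schmidt orthogonalization,

$$\det T=\prod_{r=0}^{w-1}\min\{\|\psi b\|_2^2:\ b\text{ real and monic of degree }r\}.$$

The reversal $z^rb(1/z)$ has the same modulus as $b$ on $\mathbb T$ and equals $1$ at the origin. Hence each factor is at least $|\psi(0)|^2\ge\beta^2$. It follows that $\lambda_s^s\ge\det T\ge\beta^{2w}$, that is,

$$\lambda_s\ge e^{-2(\kappa+\kappa h/s)}.$$

For the second bound, divide $\psi$ by the Blaschke product of its zeros in the open disc. The quotient $\psi_0$ has the same modulus on $\mathbb T$. It satisfies $0<|\psi_0|\le1$ in the open disc, and $|\psi_0(0)|\ge\beta$. For $x>0$, Harnack's inequality gives

$$-\log|\psi_0(z)|\le\kappa\,\frac{1+e^{-x}}{1-e^{-x}}\le\kappa\Big(1+\frac2x\Big)\qquad\text{on }|z|=e^{-x}.$$

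The $L^2$ means of an analytic function increase with the radius. Thus every polynomial $b$ of degree at most $h$ satisfies

$$\|\psi b\|_2\ge e^{-\kappa-2\kappa/x}\,\|b(e^{-x}\,\cdot)\|_2\ge e^{-\kappa-2\kappa/x-hx}\,\|b\|_2 .$$

Take $x=\sqrt{2\kappa/h}$. Since $s+(h+1)>w$, the span of the first $s$ eigenvectors contains a nonzero polynomial of degree at most $h$. Therefore $\lambda_s\ge e^{-2(\kappa+\sqrt{8\kappa h})}$. $\square$

#### A.1.2 Proof of Lemma 2

*Proof.* By Equation 6, $b^\top\Sigma_{j|A}b$ is the minimum of $\|Hp\|_2^2$ over real vector polynomials $p$ of degree less than $w$ with $p_j=b$ and $p_i=0$ for $i\notin A\cup\{j\}$. Here subscripts denote coordinates.

Fix such a $p$ and put $y=Hp$. Since $H=\sum_{r<d}G^r$, we have $H_{jj}=1$ and $H_{ji}=0$ for $i\in A$. So $y_j=b$, and hence $\Sigma_{j|A}\succeq I$.

Suppose that $A$ contains all parents of $j$. Take $b=kb_0$ with $\deg b_0<s$, and let $e_j$ be the $j$-th unit vector. By Assumption 2, $p=(I-G)e_jb$ is a polynomial of degree less than $w$. It is admissible, and $Hp=e_jb$. The Rayleigh quotient of $\Sigma_{j|A}$ is thus $1$ on a subspace of dimension $s$, so $\lambda(j|A)=1$.

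Suppose instead that a parent $i$ lies outside $A$. For every admissible $p$, the equation $0=p_i=((I-G)y)_i$ reads

$$G_{ij}\,b=\sum_{r\ne j}(I-G)_{ir}\,y_r .$$

By Cauchy–Schwarz, $\sum_{r\neq j}\|y_r\|_2^2\ge M^{-2}\|G_{ij}b\|_2^2$. With $\psi=G_{ij}/\|G_{ij}\|_\infty$, we obtain

$$b^\top\Sigma_{j|A}b\ge\|b\|_2^2+M^{-4}\|\psi b\|_2^2 .$$

The function $\psi$ is real, rational and bounded in the disc, hence stable. By Assumption 3, Lemma 1 applies, and $\lambda(j|A)\ge1+\gamma$. $\square$

#### A.1.3 Proof of Theorem 1

*Proof.* With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times N$ standard Gaussian matrix with $n\ge N$ lie within $\sqrt N+x$ of $\sqrt n$ (Davidson & Szarek, 2001). Apply this to the whitened data, with $N=dw$ and $x^2=2\log(2/\nu)$. The hypothesis gives $\sqrt N+x\le\gamma\sqrt n/15$. With probability at least $1-\nu$, the sample second-moment matrix therefore satisfies

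$$(1-\gamma/5)\Sigma\preceq\hat\Sigma\preceq(1+\gamma/5)\Sigma .$$

These inequalities pass to all conditional covariances through the variational formula in the preceding proof, and then to their eigenvalues. Since $\gamma\le1$, the empirical score is at most $1+\gamma/5$ in the first case of Lemma 2 and at least $1+3\gamma/5$ in the second.

Assume inductively that the current set $A$ contains the parents of all its members. Then no $j\notin A$ has a descendant in $A$, and some $j\notin A$ has all its parents in $A$. The minimizer is such a variable, so the resulting order is topological. Lemma 2 then applies to every set $A_j\setminus\{i\}$, and pruning keeps exactly the true edges. $\square$

### A.2 Proofs for the Lower Bound and the Trade-off

#### A.2.1 Proof of Lemma 3

*Proof.* We first bound $F$. Note that $\pi\mu/2=e^{6\eta}\pi J/w\le\pi/4$. On $(0,\pi/4]$, the derivative of $\log\sin x$ with respect to $\log x$ is $x\cot x\ge3/4$. For $z=e^{\mathrm i\theta}$ with $\pi\mu\le|\theta|\le\pi$, it follows that

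$$\frac{|1-z|}{\alpha}\ge e^{-3\eta}\,\frac{\sin(\pi\mu/2)}{\sin(\pi J/w)}\ge e^{-3\eta+9\eta/2}\ge e^{\eta}.$$

At these points $1-|f|^2\le e^{-2\eta m}\le\delta^2$, so $|F|\ge1$. This includes $z=-1$. The remaining arc has measure $\mu$, and $|F|\ge\delta$ on it. Since $\log|F|$ is harmonic on the closed disc and $F(0)>0$, we obtain $\log F(0)\ge-\ell\mu\ge-\kappa$.

Now fix $|q|\le J$ and let $\omega=e^{2\pi\mathrm iq/w}$. We have $\alpha\ge4J/w\ge12\ell/(\eta^2w)$ and $3\ell/w\le J/w\le1$. Hence

$$|z_q-\omega|\le6\ell/w\le\eta^2\alpha,\qquad |1-\omega|\le e^{-3\eta}\alpha\le(1-\tfrac52\eta)\alpha .$$

In particular, $|1-z_q|\le(1-2\eta)\alpha$.

Let $\zeta$ be a zero of $K$. The identity

$$K(z)K(1/z)=\big(-(1-z)^2/z\big)^m+\alpha^{2m}$$

shows that $|1-\zeta|=\alpha|\zeta|^{1/2}\ge\alpha$. Thus $|\omega-\zeta|\ge\eta\alpha$, and so $|z_q-\zeta|\ge(1-\eta)|\omega-\zeta|$. Multiplying over the zeros gives

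$$|K(z_q)|\ge(1-\eta)^m|K(\omega)|\ge(1-\eta)^m\alpha^m>0.$$

Consequently,

$$|f(z_q)|\le\Big(\frac{1-2\eta}{1-\eta}\Big)^m\le e^{-\eta m}\le\delta^{10}.\qquad\square$$

#### A.2.2 Proof of Lemma 4

*Proof.* Start from the partial-fraction expansion

$$B(z):=\frac{z^w}{1-\delta^3z^w}=-\frac1{\delta^3}+\frac1{\delta^3w}\sum_{q\bmod w}\frac1{1-z/z_q}.$$

Define

$$E(z)=\frac1{\delta^3w}\sum_{|q|\le J}\frac{f(z_q)}{1-z/z_q},\qquad a=fB-E .$$

The index set is symmetric, so $a$ has real coefficients. The functions $f$, $B$ and $E$ are stable and bounded at infinity, and hence so is $a$. The product $aK(1-\delta^3z^w)$ is a polynomial. For $|q|\le J$, the poles of $fB$ and $E$ at $z_q$ cancel, so this polynomial vanishes at $z_q$. Therefore $aKD$ is a polynomial.

On $\mathbb T$, we have $|B-z^w|\le2\delta^3$ and $|1-z/z_q|\ge1-e^{-3\ell/w}\ge1/w$. The sum defining $E$ has at most $w$ terms. By Lemma 3 and Equation 3, $|E|\le w\delta^7\le\delta^3$. Since $|f|\le1$, the claim follows. $\square$

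#### A.2.3 Proof of Lemma 5

*Proof.* On $\mathbb T$ we have $|U|=1$ and $K^\sharp/P=U/\bar F$. Hence $V=\mathrm iyU$, where $y=\operatorname{Im}(1/F)$, and

$$u=z^wfU\,(1+\mathrm iy),\qquad v=-z^wfU\,\mathrm iy .$$

It follows that $|u|^2-|v|^2=|f|^2$ and $\operatorname{Im}(\bar uv)=-|f|^2y$.

Since $\operatorname{Im}F=-|F|^2y$, Equation 4 gives $\operatorname{Im}\phi=(\delta^2-|F|^2)y=-|f|^2y$. So $\bar uv-\phi$ is real. Moreover,

$$|\phi|^2-|f|^2=\delta^2+2\delta^2\operatorname{Re}(F/\bar F)+\delta^4/|F|^2,$$

which has absolute value at most $4\delta^2$.

Finally, $|y|\le1/|F|$ implies $|fy|\le1$ and $|y|\le1/\delta$. The first inequality gives $|u|\le\sqrt2$ and $|v|\le1$. The second, with Lemma 4, bounds both approximation errors by $3\delta^3(1+1/\delta)\le4\delta^2$. $\square$

#### A.2.4 Proof of Theorem 2

*Proof.* The matrix $H=(I-G)^{-1}$ of Equation 5 and its ideal counterpart are

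$$H=\begin{pmatrix}1&2+\tilde u&2+\tilde v\\0&1&-\phi\\0&0&1\end{pmatrix},\qquad H^\circ=\begin{pmatrix}1&2+u&2+v\\0&1&-\phi\\0&0&1\end{pmatrix}.$$

**Recurrence order.** The functions $\tilde u$ and $\tilde v$ have denominator $KP^2D$, and $\phi$ has denominator $KP$. Thus $k_0=K^2P^3D$ is a common denominator for $G$, and $k_0(0)\neq0$. All entries of $G$ are stable and bounded at infinity. By Equation 3, $k_0G$ is a polynomial of degree at most

$$\deg k_0=5m+w-2J-1\le h-1 .$$

**Edge strength.** The function $x+\delta^2/x$ increases for $x\ge\delta$. Since $\delta\le|F|\le\sqrt{1+\delta^2}$ on $\mathbb T$, we get $\|\phi\|_\infty\le1+2\delta^2<1.01$. Lemma 3 gives $|\phi(-1)|\ge1-\delta^2$ and

$$\phi(0)\ge\beta+\delta^2/\beta\ge\beta(1+16\delta^2)>\beta\|\phi\|_\infty .$$

By Lemma 5, $\|\tilde u\|_\infty<1.5$ and $\|\tilde v\|_\infty<1.1$. So $\|G_{12}\|_\infty<3.5$ and $\|G_{13}\|_\infty<7$. Since $u(0)=v(0)=0$, the maximum principle gives $|\tilde u(0)|,|\tilde v(0)|\le4\delta^2\le1/64$. Hence $G_{12}(0)$ and $G_{13}(0)$ both exceed $1.9>7\beta$. All three edges therefore satisfy Assumption 3 with $M=10$, with strict inequalities.

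**Conditioning.** Bounding the off-diagonal parts by their Frobenius norms gives $\|I-G\|_\infty<9$ and $\|H\|_\infty,\|H^\circ\|_\infty<6$. It also gives $\|H-H^\circ\|_\infty<6\delta^2$.

**Common skeleton.** Add $\xi/(1-z/2)$ to each of the three functions in Equation 5. For all but countably many real $\xi$, every Taylor coefficient of each function becomes nonzero, which is Assumption 1. The common denominator gains one degree, so Assumption 2 holds. Choose $\xi$ small enough to preserve the strict edge-strength and conditioning bounds, and let $H$ now refer to the perturbed system. This system and its relabeled copy lie in $\mathcal M(3,h,\beta,10)$ and have the stated graphs.

**Window covariances.** Let $S=(H^\circ)^*H^\circ$, and write $\equiv$ for equality of the Fourier coefficients with index in $(-w,w)$. Each of $u$ and $v$ is $z^w$ times a stable function, so $u,v,\bar u,\bar v\equiv0$. Therefore

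$$S_{12}\equiv S_{13}\equiv2,\qquad S_{22}\equiv5+|u|^2,\qquad S_{33}\equiv5+|v|^2+|\phi|^2,\qquad S_{23}\equiv4+\bar uv-\phi .$$

By Lemma 5, the last expression is real, so $S_{23}\equiv S_{32}$. Let $\Pi$ exchange coordinates $2$ and $3$. The same lemma gives

$$S-\Pi S\Pi\equiv\operatorname{diag}(0,\rho,-\rho),\qquad\text{where }\rho=|u|^2-|v|^2-|\phi|^2,\quad\|\rho\|_\infty\le4\delta^2.$$

The conditioning bounds give $\|H^*H-S\|_\infty\le72\delta^2$. Since $\Sigma=T_w(H^*H)$ and $\Sigma'=T_w(\Pi H^*H\Pi)$, we conclude that

$$\|\Sigma-\Sigma'\|\le(2\cdot72+4)\delta^2\le200\delta^2 .$$

**Testing.** Put $\Delta=\Sigma-\Sigma'$. By Equation 6, both inverse covariances have norm at most $100$. The two Kullback–Leibler divergences between the window laws sum to

$$\tfrac12\operatorname{tr}\big(\Sigma'^{-1}\Delta\,\Sigma^{-1}\Delta\big)\le\tfrac{3w}2\cdot10^4\,\|\Delta\|^2\le Cw\delta^4,$$

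where $C$ is an absolute constant. No order is valid for both graphs. Success probability $3/4$ on both therefore forces total variation distance at least $1/2$ between the laws of the $n$ windows. Pinsker's inequality gives $nCw\delta^4\ge1/2$. $\square$

#### A.2.5 Proof of Theorem 3

*Proof.* Adding isolated variables extends Theorem 2 to every $d\ge3$ and $M\ge10$.

(a) The upper bound follows from Theorem 1 with $\nu=1/4$. For the lower bound, take $\eta=1/10$ and

$$\ell=\min\Big\{\frac{\kappa h}{4s},\ \frac{\sqrt{\kappa h}}{53}\Big\}.$$

The left side of Equation 2 is at most $2\ell s+1400\ell^2\le\kappa h$. If $\ell\ge\max\{2\kappa,\frac14\log w\}$, Theorem 2 gives $4\ell\le\log(wn^\star)+\log(1/c)$. Otherwise, $4\ell\le8\kappa+\log w$. Since $\log(wn^\star)\ge\log w\ge\log2$, both cases yield $\ell+\log w=O(\log(wn^\star))$.

(b) Here $h/s\to\infty$ and $\log w=o(h/s)$. Theorem 1 gives $\log n^\star\le(4+o(1))\kappa h/s$. Conversely, fix $\eta\in(0,1/10]$ and take $\ell=e^{-7\eta}\kappa h/s$. Then $\ell/s\to0$ and $\ell/\log w\to\infty$, so the hypotheses of Theorem 2 hold for large $h$. Hence $\log n^\star\ge(4e^{-7\eta}-o(1))\kappa h/s$. Now let $\eta\to0$.

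(c) An estimator may discard part of each window, so $n^\star$ is nonincreasing in $s$. It therefore suffices to consider $s\le h$. In this range, part (a) shows that $\log n^\star=O(\log h)$ if and only if $\min\{\sqrt h,h/s\}=O(\log h)$. This is equivalent to $s=\Omega(h/\log h)$. $\square$
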